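# A short proof of the excess risk bound for robust gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holland and Ikeda bound the excess risk of gradient descent driven by coordinate-wise M-estimates, assuming that the loss gradients have bounded variance. We give a short proof of their bound, with slightly better constants, which only checks the sign of the estimating equation at a fixed threshold. Bernoulli's inequality makes the check valid at all scales at once, and monotonicity carries it from a finite set to the whole parameter space. The proof therefore covers scales computed from the training sample, which the original argument treats as constants. As in the original proof, the confidence level in the scale and in the sample size condition is the one used in the union bound. An example shows that the bound can fail if the final confidence level is used instead.

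## 1 Introduction

A learner seeks to minimize a risk $R(w)=\mathbf E\,l(w;z)$, but sees only independent copies $z_1,\dots,z_n$ of $z$. When the loss gradients are heavy-tailed, their sample mean is an unreliable descent direction. Holland and Ikeda [6] replace it with an M-estimate of each coordinate of the risk gradient. Their main result, Theorem 5 of [6], concerns a smooth, strongly convex risk in $d$ dimensions. It states that with probability $1-\delta$, the excess risk is at most a geometrically decaying term plus
$$O\!\left(\frac{d\,(\log(d/\delta)+d\log n)}{n}\right).$$
The difficulty is that one sample determines the gradient estimates, their scales, and the points where they are evaluated.

**Review of related work.** The proof in [6] first derives a deviation bound by computing and estimating the roots of a quadratic. It then argues that the estimator is Lipschitz in $w$, splits the error into three terms over a net, and concludes with a contraction inequality of Nesterov [8]. The first two steps are valid for a fixed scale, whereas the algorithm's scale depends on both the sample and $w$. Holland [5] follows the same route for a smoothed estimator, and Gaïffas and Merad [3] use uniform deviation bounds for coordinate descent. One can avoid uniformity in $w$ by taking fresh data at each step [9] or by rounding to a grid [4], but these devices change the algorithm.

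The estimator is due to Catoni [2], as is the idea of locating it through an exponential Markov inequality for the estimating function. Brownlees, Joly and Lugosi [1] control that function over a class by chaining. Catoni treats estimated scales by a PAC-Bayesian perturbation, and Li, Liu, Sun and Xu [7] treat them under additional moment and smoothness assumptions. Estimated scales are also the subject of the preprint [11]. We have not compared its results with our Lemma 1, and claim no priority for that lemma. Our volume count and final contraction argument are standard.

**Our contributions.**

- We prove the bound of [6] without solving a quadratic, proving continuity of the estimator, or evaluating the estimator on a net.
- The same argument allows the scales to depend arbitrarily on the sample and the iterate, at no cost in the constants.

**Content overview.** Section 2 describes the procedure, section 3 states the results, and section 4 concludes. Appendix A contains the whole proof. Appendix B, on which the proof does not depend, explains how the confidence level in [6] has to be read.

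## 2 Robust gradient descent

Throughout, $\psi:\mathbb R\to\mathbb R$ is continuous, odd and strictly increasing, and for some $C>0$ satisfies
$$e^{\psi(u)}\le 1+u+Cu^2,\qquad u\in\mathbb R.\tag{1}$$
This includes $\psi=\rho'$ for every function $\rho$ allowed in [6].

### 2.1 Why check signs?

The M-estimate of $x_1,\dots,x_n$ at scale $s>0$ is the root of the decreasing function
$$\theta\mapsto\sum_{i=1}^n\psi\left(\frac{x_i-\theta}{s}\right).$$
To show that the root is below $\tau$, it suffices to show that this function is negative at $\tau$. If each $x_i$ then moves by at most $h$, the new function is negative at $\tau+h$. So once the sign is known at every relevant scale, we need no information on how the root varies with the scale, or the scale with the data.

### 2.2 Outline of the procedure

Let $\mathcal W\subset\mathbb R^d$ be the parameter set, with diameter $\Delta$. Fix $\delta\in(0,1)$, and write
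$$H=\log(2d/\delta)+d\log(3\Delta\sqrt n/2)\tag{2}$$
for the logarithmic factor in the bound of [6], assumed positive.

At a point $w$, the procedure first obtains dispersion estimates $\hat\sigma_1,\dots,\hat\sigma_d>0$. As in the analysis of [6], only their accuracy matters, so they may come from any rule. It then defines $\hat\theta(w)=(\hat\theta_1(w),\dots,\hat\theta_d(w))$ by
$$\sum_{i=1}^n\psi\left(\frac{l'_j(w;z_i)-\hat\theta_j(w)}{s_j}\right)=0,\qquad s_j=\hat\sigma_j\sqrt{n/H},\tag{3}$$
where $l'_j=\partial l/\partial w_j$. Starting from $\hat w_{(0)}\in\mathcal W$, the update is
$$\hat w_{(t+1)}=\pi_{\mathcal W}\bigl(\hat w_{(t)}-\alpha\,\hat\theta(\hat w_{(t)})\bigr),\tag{4}$$
with $\pi_{\mathcal W}$ the Euclidean projection. This covers both cases considered in [6]: projected descent, and unprojected descent that stays in $\mathcal W$.

## 3 Theoretical analysis

**Notation.** Write $[k]=\{1,\dots,k\}$, $g=R'$ and $R^*=\inf_{\mathcal W}R$. As in [6], we assume $g(w)=\mathbf E\,l'(w;z)$. The centered partial derivatives and their variances are
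$$x_j(w;z)=l'_j(w;z)-g_j(w),\qquad \sigma_j^2(w)=\mathbf E\,x_j(w;z)^2.$$

### 3.1 Sketch of the argument

The only concentration result we need is the following.

**Lemma 1 (Signs at all scales).** *Let $x,x_1,\dots,x_n$ be iid with mean zero and variance $\sigma^2<\infty$, and let $H,b,\tau>0$. With probability at least $1-2e^{-H}$,*
$$\sum_{i=1}^n\psi\left(\frac{x_i-\tau}{s}\right)<0<\sum_{i=1}^n\psi\left(\frac{x_i+\tau}{s}\right)\tag{5}$$
*holds simultaneously for all $s\in(0,b]$ that satisfy*
$$\frac{C\sigma^2}{s^2}+\frac Hn\le\frac1{4C},\qquad \frac{C\sigma^2}{s}+\frac{bH}{n}\le\frac\tau2.\tag{6}$$

The conditions (6) become weaker as $\sigma$ decreases. We therefore choose the points of a net in order of increasing variance. A scale that is acceptable at $w$ is then acceptable at a nearby net point, and the signs there pass to $w$ as in section 2.1. The risk bound follows because the exact gradient step is a contraction.

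### 3.2 Conditions and results

The assumptions on the learning task are those of [6].

- **A1.** $\mathcal W$ is closed and convex, and $\Delta<\infty$.
- **A2.** $R$ and every $l(\cdot;z)$ are convex, with $\lambda$-Lipschitz gradients.
- **A3.** $g(w^*)=0$ for some $w^*\in\mathcal W$.
- **A4.** $\sigma_j^2(w)\le V$ for all $w\in\mathcal W$ and $j\in[d]$, where $0<V<\infty$.

Convexity and smoothness assumptions refer to $\mathcal W$, or to a convex neighborhood of it if $\mathcal W$ has empty interior. The contraction inequality used in [6] also needs such a convention.

Fix $c_{\min},c_{\max}>0$ and put $c_0=c_{\max}+C/c_{\min}$. Call $\hat\sigma_j>0$ *admissible at $w$* if it meets the accuracy and sample size conditions
$$c_{\min}\,\sigma_j(w)\le\hat\sigma_j\le c_{\max}\,\sigma_j(w),\tag{7}$$
$$\frac{CH}{n}\left(1+\frac{C\sigma_j^2(w)}{\hat\sigma_j^2}\right)\le\frac14.\tag{8}$$

**Lemma 2 (Uniform gradient error).** *Assume A1–A4 and $\Delta\sqrt n\ge2$. On an event of probability at least $1-\delta$, for all $w\in\mathcal W$ and all $\hat\sigma_1,\dots,\hat\sigma_d$ admissible at $w$,*
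$$\|\hat\theta(w)-g(w)\|\le\frac{\varepsilon}{\sqrt n},\qquad\text{where }\ \varepsilon=\lambda\sqrt d+2c_0\sqrt{dVH}.$$

**Under strong convexity.** Suppose now that $R$ is also $\kappa$-strongly convex. The constants appearing in [6] are
$$\beta=\frac{2\kappa\lambda}{\kappa+\lambda},\qquad \tilde\varepsilon=\lambda(\sqrt d+1)+2c_0\sqrt{dVH},\qquad D_0=\|\hat w_{(0)}-w^*\|.$$

**Theorem 3 (Excess risk).** *Assume A1–A4 and $\kappa$-strong convexity of $R$, and let $0<\alpha\le2/(\kappa+\lambda)$. On an event of probability at least $1-\delta$, every run of (4) whose dispersion estimates are admissible at the points visited satisfies, for all $T\ge0$,*
$$R(\hat w_{(T)})-R^*\le\lambda(1-\alpha\kappa)^{2T}D_0^2+\frac{\lambda\varepsilon^2}{\kappa^2n}.\tag{9}$$
*In particular, it satisfies the bound of Holland and Ikeda,*
$$R(\hat w_{(T)})-R^*\le\lambda(1-\alpha\beta)^TD_0^2+\frac{4\lambda\tilde\varepsilon^2}{\beta^2n}.\tag{10}$$

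**Remark 4 (Comparison with the printed statement).** Our (7), (8) and (10) correspond to conditions (10), (11) and Theorem 5 of [6]. We have restored two squares missing there, on $\hat\sigma_j$ in the accuracy condition and on $\tilde\varepsilon$ in the bound. The proofs in [6] use both.

The confidence level needs more care. In [6], the scale and the sample size condition are written with $\log(2/\delta)$, for one coordinate at one point. The proof of Lemma 3 there applies the resulting deviation bound at level $\delta'=\delta/\bigl(d(3\Delta\sqrt n/2)^d\bigr)$. This requires $\delta'$ in the scale and in the sample size condition as well. Since $\log(2/\delta')=H$, our (3) and (8) make that substitution explicit. If the final $\delta$ is kept in both places, the hypotheses do not imply (10), as appendix B shows.

**Remark 5 (Other tunings).** A scale $s_j=\hat\sigma_j\sqrt{n/L}$ with any $L>0$, such as $L=\log(2/\delta)$, has the form (3) with dispersion estimate $\hat\sigma_j\sqrt{H/L}$. Theorem 3 thus applies to it, with $c_0$ replaced by $c_{\max}\sqrt{H/L}+(C/c_{\min})\sqrt{L/H}$, and with (8) replaced by $n\ge4C\bigl(H+CL\sigma_j^2(w)/\hat\sigma_j^2\bigr)$.

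## 4 Concluding remarks

The risk bound for robust gradient descent follows from a sign check that holds at all admissible scales, together with a union bound and a contraction. Like the result of [6], it takes the accuracy of the dispersion estimates as a hypothesis. Any rule that is admissible along the run with probability $1-\delta_1$ gives (9) with probability at least $1-\delta-\delta_1$, without sample splitting.

## A Technical appendix

### A.1 Preliminaries

We use two standard facts. The first is the isodiametric inequality: a measurable subset of $\mathbb R^d$ has volume at most that of a ball with the same diameter.

The second concerns a $C^1$ function $f$ on a convex set with non-empty interior. If $|\langle f'(u)-f'(v),u-v\rangle|\le c\|u-v\|^2$ for all $u,v$, then $f'$ is $c$-Lipschitz (see [10, Lemma 2.1], and extend to the boundary by continuity). For smooth $f$, this just says that a symmetric matrix with eigenvalues in $[-c,c]$ has norm at most $c$.

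The ratio $\langle f'(u)-f'(v),u-v\rangle/\|u-v\|^2$ lies in $[0,\lambda]$ for both $l(\cdot;z)$ and $R$, and in $[\kappa,\lambda]$ for strongly convex $R$. Taking $f=l(\cdot;z)-R$ and $f=\|\cdot\|^2/2-\alpha R$ gives, respectively,
$$w\mapsto x_j(w;z)\ \text{ is $\lambda$-Lipschitz},\tag{11}$$
$$w\mapsto w-\alpha g(w)\ \text{ is $(1-\alpha\kappa)$-Lipschitz if }0<\alpha\le2/(\kappa+\lambda).\tag{12}$$

### A.2 Proofs

*Proof of Lemma 1.* The claim is trivial if $\sigma=0$ or if no scale qualifies. Otherwise the qualifying scales form an interval $[a,b]$ with $a>0$. Since $\psi$ is odd, (5) says that $\sum_i\psi((\pm x_i-\tau)/s)<0$ for both signs.

Call a function $q\ge0$ a *test* if $\mathbf E\,q(x)\le1-H/n$. By Markov's inequality, a test satisfies $\prod_iq(x_i)<1$ except with probability $e^{-H}$. It is therefore enough to find at most two tests such that, for each $s$ and each sign, one of them dominates a positive power of $\exp\psi((\pm x-\tau)/s)$.

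Put $r=\max(a,2C\tau)$. For $r\le s\le b$, combine (1) with Bernoulli's inequality $(1+y)^{s/b}\le1+ys/b$, valid for $y\ge-1$:
$$\exp\left(\frac sb\,\psi\Bigl(\frac{\pm x-\tau}{s}\Bigr)\right)\le1+\frac{\pm x-\tau}{b}+\frac{C(\pm x-\tau)^2}{rb}=:q_\pm(x).$$
If this range of $s$ is non-empty, then $q_\pm$ are tests, because the second condition in (6) gives
$$\mathbf E\,q_\pm(x)=1-\frac1b\left(\tau-\frac{C\tau^2}{r}-\frac{C\sigma^2}{r}\right)\le1-\frac1b\left(\frac\tau2-\frac{C\sigma^2}{a}\right)\le1-\frac Hn.$$

If $r=a$, we are done. Otherwise $r=2C\tau$, so the terms linear in $x$ cancel and $q_+=q_-$. This leaves one test for the scales $a\le s<2C\tau$. For these, monotonicity and (1) give
$$\exp\psi\Bigl(\frac{\pm x-\tau}{s}\Bigr)\le\exp\psi\Bigl(\pm\frac xs-\frac1{2C}\Bigr)\le1-\frac1{4C}+\frac{Cx^2}{a^2},$$
and the right side is a test by the first condition in (6). ∎

*Proof of Lemma 2.* Set
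$$\eta=1/\sqrt n,\qquad b=c_{\max}\sqrt{Vn/H},\qquad \tau=2c_0\sqrt{VH/n}.$$
Fix $j$, and note that $\sigma_j$ is continuous by (11). Choose a minimizer of $\sigma_j$ on $\mathcal W$, delete the open ball of radius $\eta$ about it, and repeat on the remaining compact set. The open balls of radius $\eta/2$ about the chosen points are disjoint, and their union has diameter at most $\Delta+\eta$. Comparing volumes, we exhaust $\mathcal W$ after choosing at most $(1+\Delta/\eta)^d\le(3\Delta\sqrt n/2)^d$ points. Each $w\in\mathcal W$ was still available when the point $v$ that deleted it was chosen, so
$$\|w-v\|<\eta,\qquad\sigma_j(v)\le\sigma_j(w).\tag{13}$$

Apply Lemma 1 to $x_j(v;z_1),\dots,x_j(v;z_n)$, for every $j$ and every point $v$ chosen for $j$. By (2), the total failure probability is at most $2d(3\Delta\sqrt n/2)^de^{-H}=\delta$.

Suppose no failure occurs. Take any $w$, any $j$, any $\hat\sigma_j$ admissible at $w$, and $v$ as in (13). By (7), (8) and A4, we have $s_j\le b$ and
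$$\frac{C\sigma_j^2(w)}{s_j^2}+\frac Hn\le\frac1{4C},\qquad \frac{C\sigma_j^2(w)}{s_j}+\frac{bH}n\le\Bigl(\frac C{c_{\min}}+c_{\max}\Bigr)\sqrt{\frac{VH}n}=\frac\tau2.$$
Since $\sigma_j(v)\le\sigma_j(w)$, the scale $s_j$ satisfies (6) at $v$, so (5) holds there. By (11), $|x_j(w;z_i)-x_j(v;z_i)|\le\lambda\eta$ for all $i$. Monotonicity of $\psi$ now gives
$$\sum_{i=1}^n\psi\left(\frac{x_j(w;z_i)-\tau-\lambda\eta}{s_j}\right)<0<\sum_{i=1}^n\psi\left(\frac{x_j(w;z_i)+\tau+\lambda\eta}{s_j}\right).$$
Hence the root of (3) satisfies $|\hat\theta_j(w)-g_j(w)|\le\tau+\lambda\eta=\varepsilon/\sqrt{dn}$. Square and sum over $j$. ∎

*Proof of Theorem 3.* By A2 and A3, $R(w)-R^*\le\lambda\|w-w^*\|^2/2$. If $\Delta\sqrt n<2$ and $d\ge2$, this is at most $2\lambda/n\le\lambda\varepsilon^2/(\kappa^2n)$ on all of $\mathcal W$, and (9) is immediate. The same holds if $d=1$ and $\Delta\sqrt n\le\sqrt2$. If $d=1$ and $\sqrt2<\Delta\sqrt n<2$, the preceding proof chooses at most $2\le3\Delta\sqrt n/2$ points, so it applies unchanged. We may thus work on the event of Lemma 2.

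Projection onto $\mathcal W$ does not increase the distance to $w^*$, and $g(w^*)=0$. By (12) and Lemma 2,
$$\|\hat w_{(t+1)}-w^*\|\le(1-\alpha\kappa)\|\hat w_{(t)}-w^*\|+\frac{\alpha\varepsilon}{\sqrt n}.$$
By induction,
$$\|\hat w_{(T)}-w^*\|\le(1-\alpha\kappa)^TD_0+\frac{\varepsilon}{\kappa\sqrt n}.$$
Squaring and using $(u+v)^2\le2u^2+2v^2$ gives (9). Then (10) follows from $\varepsilon\le\tilde\varepsilon$, $\beta\le2\kappa$, and
$$(1-\alpha\kappa)^2=1-\alpha\kappa(2-\alpha\kappa)\le1-\alpha\beta.\qquad∎$$

## B The role of the confidence level

The following example supports Remark 4. It uses projected descent and a deterministic dispersion estimate. It does not concern the particular dispersion rule implemented in [6], but it satisfies everything that the analysis there assumes about that rule.

**Proposition 6 (Failure at the final confidence level).** *Let $\psi$ be bounded, as in [6]. Take $\delta=1/2$, and replace $H$ by $\log(2/\delta)$ in (3) and (8). There is a strongly convex problem satisfying A1–A4, with a constant dispersion estimate admissible at every point, for which (10) fails with probability greater than $\delta$.*

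*Proof.* Fix $n\ge\max\{3,\,4C(1+4C)\log4\}$ and put $B=n^2$. Let $m$ be large; implied constants do not depend on $m$. Take $d=Bm$, and view a vector as $B$ blocks in $\mathbb R^m$. Write $w=u+y$, where $u=(\xi,\dots,\xi)$ has equal blocks and the blocks of $y$ sum to zero.

*The problem.* An observation is $z=(A,k)$, with $A$ a uniform four-element subset of $[m]$ and $k$ independently uniform on $[B]$. Put $u_A=(\mathbf 1_A,\dots,\mathbf 1_A)$ and
$$F_A(\xi)=\Bigl(4\sqrt n\,\min_{j\in A}\frac{\xi_j}{\|\xi\|}-1\Bigr)_+\,\xi,\qquad F_A(0)=0.$$
Let $G_z(u)$ have $h$-th block $(B\,\mathbf 1\{h=k\}-1)F_A(\xi)$. Its blocks sum to zero, its expectation is zero, and it is $\Lambda$-Lipschitz for some $\Lambda=O(1)$. With $K=1+\Lambda^2$, define
$$l(w;z)=\tfrac12\|u-u_A\|^2+\langle G_z(u),y\rangle+\tfrac K2\|y\|^2.$$
The excess risk is $\frac12\|u-w^*\|^2+\frac K2\|y\|^2$, where every coordinate of $w^*$ equals $4/m$. Take $\kappa=1$, $\lambda=K+1$, $\alpha=1/\lambda$ and $\hat w_{(0)}=0$.

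We first work on $\mathcal W_0=\{y=0,\ \xi\in[-m,m]^m\}$, where $l'(w;z)=u-u_A+G_z(u)$. At most $16n$ coordinates of a given $\xi$ exceed $\|\xi\|/(4\sqrt n)$, so $F_A(\xi)\ne0$ with probability $O(m^{-4})$. Each coordinate of $G_z(u)$ is $O(m)$, and thus has variance $O(m^{-2})$. Every gradient coordinate therefore has variance $(4+o(1))/m$, uniformly on $\mathcal W_0$.

It follows that the constant $2/\sqrt m$ is an admissible dispersion estimate, with $c_{\min}=1/2$, $c_{\max}=2$ and $V=5/m$. The resulting scale $s$ tends to zero as $m$ grows, and the right side of (10) is $O(m\log m)$.

*The trajectory.* For large $m$, with probability greater than $1/2$, the sets $A_i$ are disjoint and the indices $k_i$ are distinct. Work on this event, and let $U=\bigcup_iA_i$. Suppose the current iterate has $\xi=r\mathbf 1_U$ with $0\le r\le m$, as it does initially. Then $F_{A_i}(\xi)=\xi$ for all $i$. The observed partial derivatives vanish at coordinates outside $U$. At coordinate $j\in U$ of block $h$, they are
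$$Br\,\mathbf 1\{h=k_i\}-\mathbf 1\{j\in A_i\},\qquad i\in[n].$$

Put $\gamma=\psi^{-1}(\sup\psi/(n-1))>0$. In $B-n$ blocks, these values are one $-1$ and $n-1$ zeros, whose M-estimate is $-(1+o(1))\gamma s$. In the other $n$ blocks, at most one value is positive, so the M-estimate is at most $\gamma s$. The average over blocks is thus at most $-\gamma s/4$ for large $m$, and by symmetry it is the same for all $j\in U$.

Projection onto $\mathcal W_0$ averages the blocks and clips to $[-m,m]$. The form $\xi=r\mathbf 1_U$ is therefore preserved, and $r$ grows by at least $\alpha\gamma s/4$ per step until it reaches $m$. For a large fixed $T$, the excess risk is at least $m^2$, which violates (10).

*Regularity.* Fix such $m$ and $T$. Mollify each $F_A$ slightly, which preserves the Lipschitz bound and the formula for the risk. At $y=0$, the Hessian form of $l$ in direction $(\dot u,\dot y)$ is
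$$\|\dot u\|^2+2\langle G_z'(u)\dot u,\dot y\rangle+K\|\dot y\|^2,$$
with eigenvalues in $(0,\lambda)$. By compactness, A2 holds on $\mathcal W=\{u+y:u\in\mathcal W_0,\ \|y\|\le\eta\}$ for small $\eta>0$, and this set has non-empty interior.

As $\eta$ and the mollification radius tend to zero, the gradients and their variances approach the values above uniformly. The first $T$ iterates converge as well, since the M-estimate at a fixed scale is continuous in the data. Hence A4, admissibility and the violation of (10) all persist. ∎
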